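\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Emb}{\mathcal{E}}
\newcommand{\classA}{\mathcal{A}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]

\title{On the number of variables left free by an embedding in box-constrained global optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

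\begin{abstract}
Embedding methods search the box $[-1,1]^D$ along a $d$-dimensional subspace that is clipped to the box. Binois, Ginsbourger and Roustant described two minimal domains for this search, a union of parallelotopes $\U$ and a zonotope $\Z$. Both give access to the same points. We ask how many variables are free, that is, not stuck at a bound, at a typical point of each domain, and whether the choice of the embedding matrix changes the answer. For every matrix in general position with $d\ge2$, a uniform point of $\U$ has $O(d)$ free variables on average, whatever $D$, whereas a uniform point of $\Z$ has at least $D/\sqrt{d+1}$. Both orders are optimal. The first bound comes from an affine-invariant inequality for centered strips of arbitrary widths: the volume covered at least $m$ times is at most $(Cj/m)^d$ times the volume covered at least $j\le m$ times, with $C$ an absolute constant. The second comes from an exact formula involving sections and projections of low-dimensional cubes. We give the consequences for initial designs of experiments.
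\end{abstract}

\section{Introduction}

When a costly black-box function has many inputs, an optimizer can afford to visit very little of the search space. A common hypothesis is that only a few inputs matter, so that a low-dimensional search is enough. We consider the problem
\[
\text{find } x^{**}\in\argmin_{x\in\X}f(x),\qquad \X=[-1,1]^D,
\]
and the embedding approach of Wang et al.\ \cite{Wang}. It fixes a matrix $A\in\R^{D\times d}$ with $d\le D$ and evaluates $f$ at the points $\phi(y)=p_\X(Ay)$, where $p_\X$ clips each coordinate to $[-1,1]$. The search thus takes place in $\Emb=\phi(\R^d)$.

Clipping has a price. A point whose influential variables all equal $\pm1$ only reveals the value of $f$ at a corner of its effective domain. We call the $i$th variable of $x\in\X$ \emph{free} if $|x_i|<1$ and \emph{saturated} otherwise, and we study the number $n(x)$ of free variables.

\subsection{Related works and the two embedding procedures}

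Write $A_i$ for the $i$th row of $A$, and $A_K$ for the submatrix with rows in $K$. Let $\classA$ be the class of matrices whose $d\times d$ submatrices are all invertible. These are exactly the matrices for which $\Emb$ projects onto $[-1,1]^d$ in every set of $d$ coordinates, so that no problem with $d$ influential variables is missed. Set
\[
\I_K=\{y\in\R^d:|A_iy|\le1\text{ for all }i\in K\},\qquad
\I=\I_{\{1,\dots,D\}},\qquad \U=\bigcup_{|I|=d}\I_I .
\]
The sets $\I_{\{i\}}$ are called \emph{strips}. Binois, Ginsbourger and Roustant \cite{BGR} showed that, for $A\in\classA$, the compact set $\U$ is the smallest closed set that $\phi$ maps onto $\Emb$. They also parametrized $\Emb$ by the zonotope $\Z=A^\top\X$, through the \emph{back-projection}
\[
\gamma(z)=\argmin\{\|x\|:x\in\X,\ A^\top x=z\}.
\]
Their definition orthonormalizes the columns of $A$ first. This changes $\U$ and $\Z$ by linear maps and affects none of the distributions studied below.

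Earlier results on saturation mainly concern the event that \emph{no} variable is clipped. By \cite[Proposition 2.2]{BGR}, this event occupies a fraction at least $d^{-d/2}$ of $\Z$, provided that $A$ has orthonormal columns and rows of equal norm. Letham et al.\ \cite{Letham} found numerically that it is rare for $\phi$ on the customary box $[-\sqrt d,\sqrt d]^d$, and restricted the search to $\I$. Cartis, Massart and Otemissov \cite{Cartis} bounded the success probability of such restricted searches. Hashing matrices \cite{Nayebi} avoid clipping altogether, but they lie outside $\classA$ when $2\le d<D$.

The same sets occur in other fields. Alharbi et al.\ \cite{Alharbi} characterize the balls on which clipped measurements determine a signal; for $A\in\classA$, this is a question about the inradius of $\U$. Gautier, Bardenet and Valko \cite{Gautier} lift uniform points of a zonotope to the cube by linear programming, which leaves exactly $d$ variables free. Plank theorems \cite{Verreault,Bakaev} bound what strips of a given total width can cover. We know of no earlier comparison, valid for arbitrary widths, between the volumes covered with different multiplicities.

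\subsection{Motivation: Can the matrix prevent saturation?}

Figure 2 of \cite{BGR} colors $\U$ and $\Z$ according to the number of saturated variables. Its authors report that searching all of $\U$ performed poorly, and that $\I$ was a negligible part of $\U$ in their tests. They also mention alternatives to Gaussian matrices.

One could blame the randomness of $A$. A random matrix has some nearly singular submatrices $A_I$, each of which gives a very large parallelotope $\I_I$. A well designed matrix might avoid them. For $d=1$ this explanation is correct: if $A=(1,\dots,1)^\top$, then $\U=\I$ and all variables are free at almost every point of $\U$. Conversely, the advantage proved for $\Z$ might depend on the equal-norm hypothesis, which Gaussian matrices do not satisfy.

\subsection{Contributions}

Let $Y$ be uniform on $\U$, let $Z$ be uniform on $\Z$, and set $N_\phi=n(\phi(Y))$ and $N_\gamma=n(\gamma(Z))$. We ask:
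\begin{align*}
(\mathcal F)&:\ \text{how large can the best }A\in\classA\text{ make }\E N_\phi\,?\\
(\mathcal F')&:\ \text{how small can the worst }A\in\classA\text{ make }\E N_\gamma\,?
\end{align*}
We prove that, for all $2\le d\le D$ and all $A\in\classA$,
\begin{equation}\label{eq:main}
d\le\E N_\phi\le 2Cd
\qquad\text{and}\qquad
\E N_\gamma\ge d+\frac{D-d}{\sqrt{d+1}},
\end{equation}
where $C$ is an absolute constant. As $D\to\infty$, Gaussian matrices attain the second bound up to a factor $\sqrt\pi$. The gap between the two procedures is therefore a property of the mappings, and no choice of matrix closes it.

Section \ref{sec:results} states the two theorems behind \eqref{eq:main}. Section \ref{sec:app} applies them to designs of experiments, and Section \ref{sec:ccl} lists what remains open. The main proofs are gathered in Appendix \ref{ap:proofs}.

\section{Answers to questions $(\mathcal F)$ and $(\mathcal F')$}
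\label{sec:results}

From now on $A\in\classA$ is fixed. Expectations do not involve $A$ unless we say so.

\subsection{The volume covered by $m$ strips}

\begin{Definition}
Let $N(y)=\#\{i:|A_iy|\le1\}$. For real $m>0$, set $\U_m=\{y\in\R^d:N(y)\ge m\}$.
\end{Definition}

These sets decrease from $\U_d=\U$ to $\U_D=\I$. Outside finitely many hyperplanes, $N(y)=n(\phi(y))$. Our main result says that $m\Vol(\U_m)^{1/d}$ is nonincreasing up to an absolute constant.

\begin{theorem}\label{th:strips}
There is an absolute constant $C$ such that, for all $2\le d\le D$, all $A\in\classA$ and all real $m\ge j\ge d$,
\[
\Vol(\U_m)\le\Big(\frac{Cj}{m}\Big)^d\Vol(\U_j).
\]
In particular, $\Vol(\U)\ge(D/(Cd))^d\,\Vol(\I)$.
\end{theorem}

The proof, in Appendix \ref{ap:strips}, gives $C=72\cdot54^5$. Its idea is to take a point lying in many strips, choose about $d/2$ of them, and stretch the point in the directions parallel to the chosen strips. This increases volume and keeps the point in those strips. A selection lemma shows that many choices send the point into a region whose volume is controlled.

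\begin{Corollary}\label{cor:tail}
Let $d\ge2$, and let $Y$ be uniform on any measurable set $\Y$ of finite volume such that $\phi(\Y)=\Emb$, for instance $\Y=\U$. Then $N_\phi=n(\phi(Y))$ satisfies
\[
\Prob(N_\phi\ge m)\le(Cd/m)^d\quad(m>0),\qquad \E N_\phi\le2Cd .
\]
\end{Corollary}

\begin{proof}
If $|A_iy|<1$ for $d$ indices, then $y$ is the only pre-image of $\phi(y)$, so $y\in\Y$. Hence $\Vol(\Y)\ge\Vol(\U)$. Theorem \ref{th:strips} with $j=d$ gives the tail bound for $m\ge d$, and the bound is trivial for $m<d$. Integrating gives $\E N_\phi\le Cd\,(1+\frac1{d-1})$.
\end{proof}

Since $N\ge d$ on $\U$, the order $d$ is optimal. The next statement shows that, for $j>d$, only the value of $C$ can be improved in Theorem \ref{th:strips}.

\begin{Proposition}\label{prop:sharp}
For all integers $2\le d<j\le m\le D/2$, some $A\in\classA$ satisfies $\Vol(\U_m)\ge(j/(9m))^d\,\Vol(\U_j)$.
\end{Proposition}

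Our value of $C$ is too large for numerical use. For normalized rows, as recommended in \cite{Letham}, a separate argument gives a small constant.

\begin{Proposition}\label{prop:equal}
If $d\ge2$, the rows of $A$ have equal norms and $\Y=\U$, then $\E N_\phi\le\frac72d+12$.
\end{Proposition}

These propositions are proved in Appendices \ref{ap:sharp} and \ref{ap:equal}.

\subsection{The uniform distribution on $\Z$}

We first express uniform sampling in $\Z$ as weighted sampling in $\U$.

\begin{Proposition}\label{prop:change}
For every bounded Borel function $g$ on $\X$,
\[
\int_\Z g(\gamma(z))\,dz=\sum_{|I|=d}\det(A_I)^2\int_{\I_I}g(\phi(y))\,dy .
\]
\end{Proposition}

The proof is in Appendix \ref{ap:change}. Since $\Vol(\I_I)=2^d/|\det A_I|$, the case $g=1$ is the classical formula \cite{Shephard}
\begin{equation}\label{eq:shephard}
\Vol(\Z)=2^d\sum_{|I|=d}|\det A_I| .
\end{equation}
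Thus $\gamma(Z)$ has the law obtained by drawing $I$ with probability proportional to $|\det A_I|$, drawing $y$ uniformly in $\I_I$, and returning $\phi(y)$. In particular, $N_\gamma\ge d$ almost surely. The largest parallelotopes of $\U$ receive the smallest probabilities.

For $|K|\ge d$, define
\[
\Delta_K=\det(A_K^\top A_K)^{1/2},\qquad
s_K=2^{-d}\Delta_K\Vol(\I_K),\qquad
p_K=\Delta_K^{-1}\sum_{I\subseteq K,\,|I|=d}|\det A_I| .
\]
Then $s_K$ is the $d$-volume of the section of the cube $[-\frac12,\frac12]^{|K|}$ by $\Ran(A_K)$, and $p_K$ is that of its orthogonal projection onto $\Ran(A_K)$.

\begin{theorem}\label{th:zono}
For all $A\in\classA$ and all integers $1\le k\le D-d$,
\begin{equation}\label{eq:moments}
\frac{\E\binom{N_\gamma-d}{k}}{\binom{D-d}{k}}
=\frac{\sum_{|K|=d+k}\Delta_Ks_K}{\sum_{|K|=d+k}\Delta_Kp_K}
\ \ge\ \binom{d+k}{k}^{-1/2}.
\end{equation}
Suppose that the rows of $A$ are the first $D$ terms of a sequence of independent standard Gaussian vectors. Then, for fixed $d$ and $k$, the ratio converges almost surely as $D\to\infty$ to a constant that is at most $\pi^{k/2}\binom{d+k}{k}^{-1/2}$.
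\end{theorem}

The proof is in Appendix \ref{ap:zono}. The case $k=1$ gives the second half of \eqref{eq:main}.

\subsection{Discussion}

Formula \eqref{eq:moments} involves only cubes of dimension $d+k$, which is why $D$ disappears from the bound. Counting free variables is also what removes the equal-norm hypothesis of \cite{BGR}. Without that hypothesis, the probability that all variables are free has no positive lower bound independent of $D$. For $A=(\sqrt D,1,\dots,1)^\top$, Proposition \ref{prop:change} shows that it equals $\|A\|_2^2/(\|A\|_1\|A\|_\infty)\le2/\sqrt D$, although $\E N_\gamma\ge D/\sqrt2$.

Linear growth of $N_\gamma$ in $D$ is not due to rare events. If $z\in\rho\Z$ with $\rho\le1$, minimality gives $\|\gamma(z)\|^2\le\rho^2D$, so at most $\rho^2D$ variables are saturated. Hence $\Prob(N_\gamma\ge tD)\ge(1-t)^{d/2}$ for $0\le t\le1$. This elementary bound gives a mean of order $D/d$, while Theorem \ref{th:zono} gives the correct order $D/\sqrt d$.

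\begin{Remark}
Theorem \ref{th:strips} is also a statement about small-ball probabilities. Let $a$ be any random vector with a density on $\R^d$, $d\ge2$, and let $L_t=\{y:\Prob(|\langle a,y\rangle|\le1)\ge t\}$. Then
\[
\Vol(L_t)\le(Cs/t)^d\,\Vol(L_s),\qquad 0<s<t\le1 .
\]
Indeed, take $s<s'<t'<t$, and let the rows of $A$ be independent copies of $a$. Strips form a Vapnik--Chervonenkis class, so the uniform law of large numbers gives $L_t\subseteq\U_{t'D}$ and $\U_{s'D}\subseteq L_s$ for all large $D$, almost surely. Apply Theorem \ref{th:strips}, then let $s'\to s$ and $t'\to t$.
\end{Remark}

\section{Application to designs of experiments}
\label{sec:app}

Suppose that $f$ depends only on the variables in a set $J$ of size $k\le d$. As in the experiments of \cite{BGR}, let $J$ be chosen at random. We take it uniform and independent of the design. Let $q_\phi$ and $q_\gamma$ be the probabilities that all variables of $J$ are free at $\phi(Y)$ and at $\gamma(Z)$, respectively. Here $Y$ is uniform on any domain allowed in Corollary \ref{cor:tail}.

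\begin{Corollary}\label{cor:design}
If $d\ge2$ and $1\le k\le\min(d,D-d)$, then
\[
q_\gamma\ge\binom{d+k}{k}^{-1/2}\ge2^{-d},\qquad
q_\phi\le
\begin{cases}
\frac{d}{d-k}\,(Cd/D)^k&\text{if }k<d,\\[2pt]
(1+d\log D)\,(Cd/D)^d&\text{if }k=d.
\end{cases}
\]
\end{Corollary}

\begin{proof}
If $n$ variables are free, they contain $J$ with probability $\binom nk/\binom Dk$. For $n\ge d$ this is at least $\binom{n-d}{k}/\binom{D-d}{k}$, and Theorem \ref{th:zono} gives the first bound. It is also at most $(n/D)^k$. The second bound then follows from
\[
\E N_\phi^k\le\int_0^Dkm^{k-1}\min\{1,(Cd/m)^d\}\,dm .\qedhere
\]
\end{proof}

Consider now an initial design of $n_0$ points, each uniformly distributed on $\Y$. They need not be independent, so a random Latin hypercube in a box containing $\U$ qualifies. By a union bound, the probability that some design point has some influential variable free is at most $2Cdk\,n_0/D$. Hence, if $d$ is fixed and $n_0=o(D)$, then with probability tending to one \emph{the whole design evaluates $f$ only at the $2^k$ corners of its effective domain}. This holds for every $A\in\classA$. With $\gamma$, the expected proportion of design points in the interior of the effective domain is at least $2^{-d}$.

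Table \ref{tab:bounds} shows that the gap is already visible at moderate sizes.

\begin{table}[htpb]
\centering
\caption{Bounds on the mean number of free variables from Proposition \ref{prop:equal} and Theorem \ref{th:zono}. The first two sizes are taken from the test problems of \cite{BGR}.}
\label{tab:bounds}
\begin{tabular}{cc|c|c}
$d$ & $D$ & $\phi$ on $\U$, rows of equal norm & $\gamma$ on $\Z$, any rows\\ \hline
2 & 100 & $\le19$ & $\ge58$\\
6 & 200 & $\le33$ & $\ge79$\\
6 & 1000 & $\le33$ & $\ge381$\\
10 & $10^6$ & $\le47$ & $\ge301\,518$
\end{tabular}
\end{table}

\section{Conclusion and perspectives}
\label{sec:ccl}

For $d\ge2$, uniform sampling of a domain from which $\phi$ reaches all of $\Emb$ leaves $O(d)$ variables free on average, whichever matrix of $\classA$ is used. The back-projection leaves a proportion at least $1/\sqrt{d+1}$ of them free, again for every such matrix.

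Several questions remain. We have not determined the best constant $C$, and we do not know whether $\E N_\phi\le d+O(1)$ always holds. Proposition \ref{prop:sharp} does not cover the boundary case $j=d$. Finally, Section \ref{sec:app} concerns uniform designs and gives no lower bound for adaptive algorithms. Indeed, Proposition \ref{prop:change} shows that a suitable nonuniform density on $\U$ reproduces the behavior of $\gamma$.

\appendix

\section{Proofs}
\label{ap:proofs}

\subsection{Selection and stretching}

Set $\eta=1/54$. The first lemma combines two known ideas. One is that a least absolute deviations fit can be chosen to interpolate $k$ observations. The other is the double counting used in random sampling and sample compression \cite{CS,LW}.

\begin{Lemma}[Selection]\label{lem:select}
Let $W$ be a real vector space of dimension $k\ge1$, and let $\ell_1,\dots,\ell_n$ be affine functions on $W$, with $n\ge3k$ and $|\ell_i(0)|\le1$. Assume that any $k$ of their linear parts are independent. For $|R|=k$, let $v_R$ be the common zero of the $\ell_i$, $i\in R$. Then at least $\eta^k\binom nk$ sets $R$ satisfy
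\[
\#\{i:|\ell_i(v_R)|\le3\}\ge\eta n .
\]
\end{Lemma}

\begin{proof}
Let $S$ be a set of $3k$ indices. The hyperplanes $\{\ell_i=0\}$, $i\in S$, cut $W$ into closed polyhedra that contain no line. On each of them, $\sum_{i\in S}|\ell_i|$ is affine and nonnegative, so it attains its minimum at a vertex. Hence some $k$-subset $R\subset S$ satisfies
\[
\sum_{i\in S}|\ell_i(v_R)|\le\sum_{i\in S}|\ell_i(0)|\le3k .
\]
At most $k$ terms on the left exceed $3$. So there is a $k$-subset $Q\subset S\setminus R$ such that
\begin{equation}\label{eq:event}
|\ell_i(v_R)|\le3\quad\text{for all }i\in Q .
\end{equation}

Now draw $S$ uniformly, and then draw a uniform ordered partition $(R,Q,Q')$ of $S$ into three $k$-subsets. There are at most $27^k$ such partitions, so \eqref{eq:event} has probability at least $27^{-k}=(2\eta)^k$.

In this draw $R$ is uniform and, given $R$, the set $Q$ is a uniform $k$-subset of the complement of $R$. Let $\tau_R$ be the proportion of indices $i\notin R$ with $|\ell_i(v_R)|\le3$. Given $R$, the probability of \eqref{eq:event} is at most $\tau_R^k$. Therefore
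\[
(2\eta)^k\le\E\,\tau_R^k\le\eta^k+\Prob(\tau_R\ge\eta),
\]
and so $\Prob(\tau_R\ge\eta)\ge\eta^k$. When $\tau_R\ge\eta$, the count in the statement is at least $k+\eta(n-k)\ge\eta n$.
\end{proof}

\begin{Lemma}[Stretching]\label{lem:stretch}
Let $A\in\classA$, let $1\le k<d$ be an integer, and let $m\ge3k$ and $\lambda\ge1$. Then
\[
\eta^k\lambda^{d-k}\int_{\U_m}\binom{N(y)}{k}\,dy\ \le\ \int_{3\lambda\,\U_{\eta m}}\binom{N(y)}{k}\,dy .
\]
\end{Lemma}

\begin{proof}
Any $k$ rows of $A$ are independent. Choose a $k$-dimensional subspace $W\subset\R^d$ that is complementary to each of the finitely many subspaces $\ker A_R$, $|R|=k$. Let $\pi_R$ be the projection onto $\ker A_R$ along $W$, and set
\[
T_R=\mathrm{Id}+(\lambda-1)\pi_R .
\]
Then $\det T_R=\lambda^{d-k}$ and $A_RT_R=A_R$. Let $G_R$ be the set of $y\in\U_m\cap\I_R$ for which at least $\eta m$ indices $i$ satisfy
\begin{equation}\label{eq:good}
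|A_iy|\le1\quad\text{and}\quad|A_i\pi_Ry|\le3 .
\end{equation}

Fix $y\in\U_m$. Apply Lemma \ref{lem:select} to the functions $\ell_i(v)=A_i(y+v)$ on $W$, for the $N(y)\ge m$ indices $i$ with $|A_iy|\le1$. Since $y+v_R=\pi_Ry$, the point $y$ belongs to at least $\eta^k\binom{N(y)}k$ of the sets $G_R$. Integrating over $\U_m$ gives
\[
\eta^k\int_{\U_m}\binom Nk\le\sum_R\Vol(G_R).
\]

If $y\in G_R$, then $T_Ry\in\I_R$. Moreover, every index satisfying \eqref{eq:good} has $|A_iT_Ry|\le1+3(\lambda-1)\le3\lambda$. Thus $T_RG_R\subseteq\I_R\cap3\lambda\,\U_{\eta m}$, and
\[
\lambda^{d-k}\sum_R\Vol(G_R)\le\sum_R\Vol(\I_R\cap3\lambda\,\U_{\eta m})=\int_{3\lambda\,\U_{\eta m}}\binom Nk .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:strips}}
\label{ap:strips}

\begin{proof}
We use two absorption arguments, in the manner of good-$\lambda$ inequalities \cite{BG}. Set
\[
k=\lceil d/2\rceil,\qquad r=d-k,\qquad \varepsilon=\frac{\eta^3}{18},\qquad C=\frac{4}{\eta^2\varepsilon}=72\cdot54^5 .
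\]
Since $d\ge2$, we have $r\ge1$, $d\le2k$ and $k\le2r$. For real $t\ge k$, let $b(t)=t(t-1)\cdots(t-k+1)/k!$. The function $b(t)/t^k$ is nondecreasing, so
\begin{equation}\label{eq:b}
b(s)/b(t)\le(s/t)^k,\qquad k\le s\le t .
\end{equation}
For $m\ge d$, write
\[
V(m)=\Vol(\U_m),\qquad H(m)=\int_{\U_m}\binom Nk,\qquad h(m)=m^rH(m).
\]
These functions are bounded, because $\U$ is compact and $\U_m$ is empty for $m>D$. Also $b(m)V(m)\le H(m)$. Fix $j\ge d$.

\medskip\noindent\emph{Step 1: a recursion.}
Let $m\ge j/\varepsilon$ and $\lambda=\varepsilon m/j$. Then $\lambda\ge1$, $m\ge3k$ and $\eta m\ge j$. Split the integral on the right of Lemma \ref{lem:stretch} in two. The points with $N\ge j$ contribute at most $H(j)$. The other points contribute at most $b(j)(3\lambda)^dV(\eta m)$. Using $V(\eta m)\le H(\eta m)/b(\eta m)$ and \eqref{eq:b}, we obtain
\[
\eta^k\lambda^rH(m)\le H(j)+(3\lambda)^d\Big(\frac{j}{\eta m}\Big)^kH(\eta m).
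\]
Substituting $\lambda=\varepsilon m/j$ and multiplying by $j^r$ gives
\[
\eta^k\varepsilon^rh(m)\le h(j)+(3\varepsilon/\eta)^d\,h(\eta m).
\]
By the choice of $\varepsilon$,
\[
\frac{(3\varepsilon/\eta)^d}{\eta^k\varepsilon^r}
=\Big(\frac3\eta\Big)^d\Big(\frac\varepsilon\eta\Big)^k
\le\Big(\frac{9\varepsilon}{\eta^3}\Big)^k\le\frac12 .
\]
Hence $h(m)\le\eta^{-k}\varepsilon^{-r}h(j)+\frac12h(\eta m)$ for all $m\ge j/\varepsilon$.

\medskip\noindent\emph{Step 2: decay of $H$.}
For $j\le m\le j/\varepsilon$, monotonicity of $H$ gives $h(m)\le\varepsilon^{-r}h(j)$. Together with Step 1, this shows that the finite number $M=\sup_{m\ge j}h(m)$ satisfies $M\le\eta^{-k}\varepsilon^{-r}h(j)+M/2$. Since $k\le2r$ and $r\ge1$, we get $M\le2\eta^{-k}\varepsilon^{-r}h(j)\le\frac12C^rh(j)$. That is,
\begin{equation}\label{eq:H}
H(m)\le\frac12\Big(\frac{Cj}{m}\Big)^rH(j),\qquad m\ge j .
\end{equation}

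\medskip\noindent\emph{Step 3: from $H$ to volumes.}
Split $\U_j$ according to whether $N<Cj$, and apply \eqref{eq:H} with $m=Cj$:
\[
H(j)\le b(Cj)V(j)+H(Cj)\le b(Cj)V(j)+\tfrac12H(j).
\]
So $H(j)\le2b(Cj)V(j)$. For $m\ge Cj$, inequalities \eqref{eq:H} and \eqref{eq:b} now give
\[
V(m)\le\frac{H(m)}{b(m)}\le\Big(\frac{Cj}m\Big)^r\frac{b(Cj)}{b(m)}V(j)\le\Big(\frac{Cj}m\Big)^dV(j).
\]
For $j\le m<Cj$, the claim follows from $V(m)\le V(j)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}
\label{ap:sharp}

\begin{proof}
Let $A$ have independent standard Gaussian entries, so that $A\in\classA$ almost surely. In this proof expectations are over $A$. Let $\xi_{(1)}\le\dots\le\xi_{(D)}$ be the ordered values of $|A_i\theta|$ for a fixed unit vector $\theta$. The set $\U_l$ is star-shaped, with radius $1/\xi_{(l)}$ in direction $\theta$. Polar coordinates give $\E\Vol(\U_l)=\kappa_d\,\E\,\xi_{(l)}^{-d}$, where $\kappa_d$ is the volume of the unit ball.

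Let $c=\sqrt{2/\pi}$, and let $P$ be the distribution function of $|A_1\theta|$. Its density is at most $c$. The function $1-P$ is log-concave, with logarithmic derivative $-c$ at $0$. Hence $1-e^{-ct}\le P(t)\le ct$ for $t\ge0$.

The variable $P(\xi_{(j)})$ has the Beta$(j,D-j+1)$ law, and $j>d$. Therefore
\[
\E(c\,\xi_{(j)})^{-d}\le\E\,P(\xi_{(j)})^{-d}=\binom Dd\Big/\binom{j-1}d\le\Big(\frac{eD}{j-1}\Big)^d .
\]
Next, $c\,\xi_{(m)}\le-\log(1-P(\xi_{(m)}))$, and the right side is distributed as the $m$th smallest of $D$ independent standard exponential variables. Its mean is $\sum_{i=0}^{m-1}(D-i)^{-1}\le2m/D$. Jensen's inequality gives $\E(c\,\xi_{(m)})^{-d}\ge(D/(2m))^d$. Since $j\ge3$,
\[
\frac{\E\Vol(\U_m)}{\E\Vol(\U_j)}\ge\Big(\frac{j-1}{2em}\Big)^d\ge\Big(\frac j{9m}\Big)^d .
\]
The required inequality therefore holds with positive probability.
\end{proof}

\subsection{Proof of Proposition \ref{prop:equal}}
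\label{ap:equal}

\begin{proof}
After rescaling $A$, assume that its rows are unit vectors. Let $\zeta$ be a standard Gaussian vector in $\R^d$, let $\psi$ be the standard normal density, and set $\alpha=9/20$. If $\lambda\ge1$ and $|A_iy|\le\lambda$, symmetry and unimodality of $\psi$ give
\[
\Prob\big(|A_i(y+\lambda\zeta)|\le1\big)\ge\int_0^{1/\lambda}\big(\psi(1-s)+\psi(1+s)\big)\,ds\ge\frac{\psi(0)+\psi(2)}\lambda\ge\frac\alpha\lambda .
\]
The middle inequality holds because the integrand, $2\psi(1)e^{-s^2/2}\cosh s$, decreases in $s$. Summing over $i$ gives $\E N(y+\lambda\zeta)\ge(\alpha/\lambda)N(y/\lambda)$.

Let $G(t)=\int(N-t)_+$, which is finite for $t\ge d-1$, and let $m=\lambda(d-1)/\alpha$. Translation invariance and Jensen's inequality give
\[
G(d-1)\ge\int\Big(\frac\alpha\lambda N(y/\lambda)-(d-1)\Big)_+dy=\alpha\lambda^{d-1}G(m).
\]
Choose $\lambda=(40/9)^{1/(d-1)}$, so that $G(m)\le G(d-1)/2$. We also have $G(d-1)\le(m-d+1)\Vol(\U)+G(m)$. Hence $G(d-1)\le2(m-d+1)\Vol(\U)$. Since $\lambda\le1+\frac{31}{9(d-1)}$,
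\[
\E N_\phi=d-1+\frac{G(d-1)}{\Vol(\U)}\le2m-(d-1)\le\frac{31}9(d-1)+\frac{1240}{81}\le\frac72d+12 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:change}}
\label{ap:change}

\begin{proof}
Let $\Lambda(y)=A^\top\phi(y)\in\Z$. We first recover the correspondence between $\Emb$ and $\Z$ from \cite{BGR}, using the classical duality with Huber's loss.

If $x\in\X$ and $A^\top x=\Lambda(y)$, then $\|x-Ay\|^2=\|x\|^2-2\langle\Lambda(y),y\rangle+\|Ay\|^2$. The left side is smallest at $x=\phi(y)$, so $\gamma\circ\Lambda=\phi$.

Let $\omega(t)=\int_0^t\max(-1,\min(1,s))\,ds$, which is at least $|t|-\frac12$. Then $\Lambda$ is the gradient of $y\mapsto\sum_i\omega(A_iy)$. An interior point $z$ of $\Z$ lies in $\rho\Z$ for some $\rho<1$, and so
\[
\sum_i\omega(A_iy)-\langle z,y\rangle\ge(1-\rho)\|Ay\|_1-D/2 .
\]
The left side therefore has a minimizer $y$, and there $\Lambda(y)=z$. Thus the range of $\Lambda$ is $\Z$ up to a null set.

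The hyperplanes $\{A_iy=\pm1\}$ cut $\R^d$ into finitely many open cells. On a cell where the set of free variables is $F$, the map $\Lambda$ is affine with matrix $A_F^\top A_F$. By the Cauchy--Binet formula, its Jacobian is
\[
\sum_{I\subseteq F,\,|I|=d}\det(A_I)^2=\sum_{|I|=d}\det(A_I)^2\,\mathbf 1_{\I_I}(y).
\]
The hyperplanes, and the cells with $|F|<d$, have null images. On the union of the other cells $\Lambda$ is injective, since $\Lambda(y)$ determines $\phi(y)$, whose free coordinates determine $y$. The change of variables $z=\Lambda(y)$ gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{th:zono}}
\label{ap:zono}

\begin{proof}
For $y\in\I_I$ with $|I|=d$, the number of sets $K\supset I$ of size $d+k$ such that $y\in\I_K$ is $\binom{N(y)-d}k$. Proposition \ref{prop:change} and the Cauchy--Binet formula give
\[
\Vol(\Z)\,\E\binom{N_\gamma-d}k
=\sum_{|K|=d+k}\Vol(\I_K)\sum_{I\subset K,\,|I|=d}\det(A_I)^2
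=2^d\sum_{|K|=d+k}\Delta_Ks_K .
\]
Each $I$ lies in $\binom{D-d}k$ sets $K$, so \eqref{eq:shephard} gives
\[
\Vol(\Z)\binom{D-d}k=2^d\sum_{|K|=d+k}\Delta_Kp_K .
\]
This proves the identity in \eqref{eq:moments}.

A section of $[-\frac12,\frac12]^{d+k}$ by a $d$-dimensional linear subspace has volume at least $1$ by Vaaler's theorem \cite{Vaaler}, and at most $2^{k/2}$ by Ball's theorem \cite{Ball}. Thus $1\le s_K\le2^{k/2}$. The Cauchy--Schwarz inequality and the Cauchy--Binet formula give $p_K\le\binom{d+k}k^{1/2}$, as in \cite{CF}. The inequality in \eqref{eq:moments} follows.

Now let the rows be Gaussian, and take expectations over $A$. After division by $\binom D{d+k}$, the two sums in \eqref{eq:moments} are U-statistics with integrable kernels. Such statistics converge almost surely to their means \cite{Hoeffding}. The ratio therefore converges to
\[
\frac{\E[\Delta_Ks_K]}{\binom{d+k}k\,\E|\det A_I|}\le\frac{2^{k/2}\,\E\Delta_K}{\binom{d+k}k\,\E|\det A_I|}.
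\]
Let $\mu_i$ be the mean Euclidean norm of a standard Gaussian vector in $\R^i$. Comparison with the $\ell_1$ norm and Jensen's inequality give $\sqrt{2i/\pi}\le\mu_i\le\sqrt i$. Gram--Schmidt orthogonalization of the columns gives $\E\Delta_K=\mu_{k+1}\cdots\mu_{d+k}$ and $\E|\det A_I|=\mu_1\cdots\mu_d$. Hence
\[
\frac{\E\Delta_K}{\E|\det A_I|}=\prod_{i=1}^k\frac{\mu_{d+i}}{\mu_i}\le\Big(\frac\pi2\Big)^{k/2}\binom{d+k}k^{1/2},
\]
and the limit is at most $\pi^{k/2}\binom{d+k}k^{-1/2}$.
\end{proof}

\section{Main notations}

\begin{tabular}{ll}
$d$, $D$ & embedding dimension and number of variables\\
$\classA$ & $D\times d$ matrices with all $d\times d$ submatrices invertible\\
$\phi$, $\Emb$ & clipped embedding $y\mapsto p_\X(Ay)$ and its range\\
$\Z$, $\gamma$ & zonotope $A^\top\X$ and its minimum-norm lifting to $\X$\\
$\I_K$ & intersection of the strips indexed by $K$\\
$N(y)$ & number of strips containing $y$\\
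$\U_m$ & points lying in at least $m$ strips, with $\U=\U_d$ and $\I=\U_D$\\
$n(x)$ & number of coordinates of $x$ in $(-1,1)$\\
$N_\phi$, $N_\gamma$ & number of free variables at a uniform point, for each mapping\\
$s_K$, $p_K$ & volumes of the section and projection of the unit cube by $\Ran(A_K)$
\end{tabular}

\end{document}
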